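# A sharp second-order bound for the confidence risk in discrete exponential families, and the limits of the geometric mean fiducial distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete model has a left and a right fiducial distribution. Veronese and Melilli combine them by a geometric mean, show that it has smaller confidence risk than the arithmetic mean in three models, and conjecture that the two means cross once quite generally. We determine how far these results extend.

Consider a regular lattice exponential family of fixed dimension, with the parameter of interest a smooth increasing function of one natural parameter. Use truncated quadratic loss, and average risk and one-sided coverage with regular weights over a compact parameter set. In natural units of order $n^{-2}$, the geometric mean asymptotically saves $1/4$ over the arithmetic mean. No procedure whose averaged coverage is at least nominal, up to $O(n^{-1-\epsilon})$, saves more than $1/6$, even if it is randomized or unconditional. Mixing the left, geometric and right distributions with weights $1/6$, $2/3$, $1/6$ attains this bound.

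For power series families with finite radius of convergence and monotone normalized coefficients, we show that the geometric distribution is the exact threshold for the conjectured crossing. In the logarithmic model, which motivated the conjecture, the crossing fails at every sample size once the observed total is large enough.

## 1 Introduction

The fiducial argument of Fisher (1930) inverts the distribution function of a statistic. With discrete data there are two ways of doing so, because the observed value can be assigned to either tail. Randomizing between them restores exact coverage (Stevens, 1950). Averaging them gives the mid-$p$, or half-corrected, distribution $H^A$ (Lancaster, 1961). The theory of confidence distributions compares such proposals through their confidence risk; see Schweder & Hjort (2016, Ch. 5).

Veronese & Melilli (2016), henceforth V&M, use the normalized geometric mean $H^G$ of the two densities in each discrete step of their conditional construction. For the mean of the binomial, Poisson and negative-binomial models they find that $H^G$ reduces the quadratic confidence risk of $H^A$ by about $1/(4n^2)$. Under a boundary condition they also prove that $H^G$ crosses $H^A$ once, from below, and they conjecture that this behavior is much more general.

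Average coverage has a long history as a criterion. Expansions of smoothed coverage were developed by Woodroofe (1986). For real families with quadratic variance function, Brown, Cai & DasGupta (2003) and Cai (2005) compute the non-oscillating coverage error of Jeffreys intervals, which in those families are the intervals of $H^G$. Cai also constructs one-sided limits from which this error is removed. For the binomial model with $n\le200$, Garthwaite, Moustafa & Elfadaly (2021) find the shortest monotone non-randomized intervals whose average coverage between consecutive endpoints is at least nominal. With nuisance parameters, Pierce & Peters (1999) argue for approximate rather than exact conditioning. More recently, Martin & Patel (2026) obtain finite-sample validity for certain credible sets by allowing atoms. We know of no second-order lower bound for the confidence risk under an average coverage requirement, with or without nuisance parameters.

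Our first goal is such a bound, for a function of one natural parameter of a regular lattice natural exponential family (NEF). It applies to all procedures, including Bayesian posteriors and generalized fiducial distributions. The greatest possible saving in averaged risk is bounded by a linear function of the undercoverage that is tolerated, and every mixture of $H^A$ and $H^G$ attains the bound. Two thirds of the saving found by V&M is therefore compatible with correct average coverage. The remaining third requires undercoverage.

Our second goal is the crossing conjecture. We give a criterion for power series families and use it to prove the conjecture for one large class and disprove it for another.

Section 2 fixes the setting. Section 3 gives the bound and the distributions that attain it, Section 4 treats the conjecture, and Section 5 discusses the scope of the results. Local expansions are in Appendix A1 and the proofs in Appendix A2.

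## 2 Preliminary results

Take an i.i.d. sample of size $n$ from a regular NEF on $\mathbb Z^d$, and assume that the differences of its support points generate $\mathbb Z^d$. Write the sample sum as $(T,S)$, with $T\in\mathbb Z^{d-1}$ and $S\in\mathbb Z$. If $d=1$, then $T$ is absent.

Let $\theta$ be the natural parameter attached to $S$. The parameter of interest is $\beta$, where $\theta=\theta(\beta)$ is smooth and $\theta'>0$. The nuisance parameter is $\eta=E(T)/n$. With $\omega=(\beta,\eta)$, put
$$m(\omega)=E_\omega(S)/n,\qquad J=\partial m/\partial\beta,\qquad V=J/\theta' .$$
Let $\Sigma$ be the covariance matrix of one observation and $\Sigma_T$ its block for the first $d-1$ coordinates. By standard properties of the mixed parameterization (Barndorff-Nielsen, 1978), $V=\det\Sigma/\det\Sigma_T$, and the Fisher information for $\omega$ is block diagonal with blocks $J^2/V$ and $\Sigma_T^{-1}$. If $d=1$ and $\beta$ is the mean, then $J=1$ and $V$ is the variance function.

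The conditional mass function $p_\beta(s|t)$ of $S$ given $T=t$ does not involve $\eta$. The *right* fiducial distribution of V&M is
$$H_s(\beta)=\Pr\nolimits_\beta(S>s\mid T=t),$$
with density $h_s$, and the *left* one is $H_{s-1}$. Their two means are given by
$$H^A_s=\tfrac12(H_{s-1}+H_s),\qquad h^G_s=c^{-1}\sqrt{h_{s-1}h_s},\qquad c=\int\sqrt{h_{s-1}h_s}.$$
Any mass missing from $H_s$ is placed at the ends of the parameter range, and $H^G=H^A$ if $c=0$.

A *procedure* $C$ assigns a distribution for $\beta$ to the sample, possibly using independent randomization. Let $Q_\alpha$ be its $\alpha$-quantile. Fix a compact box $K=[a,b]\times K_1$ in the parameter space, and let $\bar Q_\alpha$ be the point of $[a,b]$ nearest to $Q_\alpha$. The *confidence risk* is
$$R(\omega,C)=\int_0^1E_\omega(\bar Q_\alpha-\beta)^2\,d\alpha .$$
The truncation is needed because fiducial distributions can have infinite variance. For $\omega\in K$ it can only reduce the risk of a competitor.

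The coverage error is
$$e_\alpha(\omega)=\Pr\nolimits_\omega(\beta\le Q_\alpha)-\alpha .$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and write $z=\Phi^{-1}(\alpha)$ throughout. Then $-\operatorname{sgn}(z)e_\alpha$ is the undercoverage of $Q_\alpha$, regarded as an upper limit if $\alpha>1/2$ and as a lower limit if $\alpha<1/2$.

For non-randomized procedures $e_\alpha$ is discontinuous in $\omega$, so we average it. Let $\mathcal W$ be the class of nonnegative functions that vanish outside $K$ and have Lipschitz constant at most 1.

**Definition 1.** For $\kappa\in\mathbb R$, the *undercoverage of $C$ beyond the allowance $\kappa$* is
$$\delta_\kappa(C)=\sup_{\alpha\in(0,1)}\ \sup_{\chi\in\mathcal W}\int\chi(\omega)\Big\{-\operatorname{sgn}(z)\,e_\alpha(\omega)-\kappa\,\frac{|z|\varphi(z)}{2nV(\omega)}\Big\}d\omega .$$

Exact and conservative procedures have $\delta_0=0$. The allowance is the undercoverage that results, in a normal approximation, from understating the conditional variance of $S$ by $\kappa$.

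Finally, fix a weight $\psi=g^{12}$, where $g\ge0$ is smooth, not identically zero, and supported in the interior of $K$. The power only serves to control $\psi$ near its zeros. The *gain* of $C$ over the arithmetic mean is
$$G_n(C)=\frac{n^2\int\psi(\omega)\{R(\omega,H^A)-R(\omega,C)\}\,d\omega}{\int\psi J^{-2}\,d\omega}.$$

We write $\tilde O(b_n)$ for a quantity bounded by $B(\log n)^kb_n$ for all large $n$. The constants do not depend on the procedure, nor on the level, data and parameter within the stated ranges. *Negligible* means $O(n^{-j})$ for every $j$.

## 3 How much confidence risk can be saved

### 3.1 The lower bound

**Proposition 1.** *In the setting of Section 2, fix $\kappa\in\mathbb R$. There are constants $B$, $k$ and $n_0$ such that, for every $n\ge n_0$ and every procedure $C$,*
$$G_n(C)\le\frac16+\kappa+B\big\{n(\log n)^k\,\delta_\kappa(C)+n^{-1/8}\big\}. \tag{1}$$

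The constant $1/6$ is the same for all families, dimensions and weights. The procedure need not be smooth or monotone in the data, and only its unconditional coverage is constrained.

### 3.2 Distributions that attain the bound

For $0\le\nu\le1$ let $H^\nu=\nu H^G+(1-\nu)H^A$.

**Proposition 2.** *In the setting of Section 2, let $\kappa=\nu/4-1/6$. Uniformly in $\alpha\in(0,1)$ and $\chi\in\mathcal W$, the coverage error of $H^\nu$ satisfies*
$$\int\chi\,e_\alpha\,d\omega=-\kappa\,\frac{z\varphi(z)}{2n}\int\frac{\chi}{V}\,d\omega+\tilde O(n^{-3/2}). \tag{2}$$
*Uniformly on compact subsets of the interior of $K$,*
$$R(\omega,H^A)-R(\omega,H^\nu)=\frac{\nu}{4n^2J(\omega)^2}+\tilde O(n^{-5/2}). \tag{3}$$

Thus $\delta_\kappa(H^\nu)=\tilde O(n^{-3/2})$ and $G_n(H^\nu)\to1/6+\kappa$. The bound (1) is therefore asymptotically attained for every $\kappa\in[-1/6,1/12]$.

The arithmetic mean overcovers at order $1/n$, and the geometric mean undercovers by half as much. The two errors cancel at $\nu=2/3$, which gives the weights of Simpson's rule:
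$$H^{2/3}_s=\tfrac16H_{s-1}+\tfrac23H^G_s+\tfrac16H_s .$$
Taking $\kappa=0$ and $\kappa=1/12$ in the two propositions gives the following.

**Corollary 1.** *Let $C_n$ be any sequence of procedures, and let $\epsilon>0$.*

*i) If $\delta_0(C_n)=O(n^{-1-\epsilon})$, then $\limsup G_n(C_n)\le1/6$. The distribution $H^{2/3}$ meets this condition for every $\epsilon<1/2$, and its gain tends to $1/6$.*

*ii) Suppose that, uniformly in $\alpha$ and $\chi\in\mathcal W$, the averaged undercoverage of $C_n$ exceeds that of $H^G$ by at most $O(n^{-1-\epsilon})$. Then $\limsup G_n(C_n)\le1/4=\lim G_n(H^G)$.*

*Example 1* (Two Poisson rates). Let $S_1$ and $S_2$ be independent, with $S_i\sim\mathrm{Po}(n\mu_i)$, as in V&M (Sec. 5.2). Take $T=S_1+S_2$, $S=S_2$ and $\beta=\mu_2/(\mu_1+\mu_2)$, so that $J=\mu_1+\mu_2$. Here $H^G$ is the marginal reference posterior, and $H^{2/3}$ is
$$\tfrac16\mathrm{Be}(s_2,s_1+1)+\tfrac23\mathrm{Be}(s_2+\tfrac12,s_1+\tfrac12)+\tfrac16\mathrm{Be}(s_2+1,s_1).$$
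To leading order it saves $1/\{6n^2(\mu_1+\mu_2)^2\}$ over the mid-$p$ distribution. Under the coverage condition of Corollary 1(i), no prior and no unconditional method improves on the weighted average of this saving.

## 4 The crossing of the geometric and arithmetic means

The results of this section hold at a fixed sample size. Let $d=1$ and
$$\Pr\nolimits_q(S=j)=a_jq^j/Z(q),\qquad j=0,1,\dots,\qquad a_j>0 .$$
Proposition 4 of V&M covers the case in which $Z$ has infinite radius of convergence. Otherwise we rescale $q$ so that the radius is 1. Regularity then means $\sum a_j=\infty$.

For $s\ge1$, say that the means *cross at $s$* if there is $q^*\in(0,1)$ with $H^G_s<H^A_s$ on $(0,q^*)$ and $H^G_s>H^A_s$ on $(q^*,1)$. This is the property that V&M conjecture to hold well beyond their proposition. Put
$$A_s=\sum_{j\le s}a_j,\qquad \rho=\frac{A_{s-1}}{A_s},\qquad c_0=\frac{2\sqrt\rho}{1+\rho}.$$

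**Proposition 3.** *Suppose that $Z$ has radius of convergence 1 and $\sum a_j=\infty$. Let $s\ge1$.*

*i) The means cross at $s$ if and only if $c>c_0$. Otherwise $H^G_s<H^A_s$ on all of $(0,1)$.*

*ii) If $(a_j)$ is nondecreasing and not constant, they cross at every $s$.*

*iii) If $(a_j)$ is nonincreasing, they cross at no $s$.*

A log-concave sequence with radius of convergence 1 is nondecreasing. Hence the conjecture holds for every log-concave family of this kind except the geometric, where $(a_j)$ is constant. If $S$ is negative-binomial, it holds exactly when the shape parameter exceeds 1.

V&M support the conjecture with the logarithmic model, which they plot for $n=10$ and observed total 12. In this model $Z(q)=\{-\log(1-q)\}^n$, and the support starts at $n$, a shift which is immaterial.

**Corollary 2.** *In the logarithmic model with $n=1$ the means never cross. For each fixed $n$ they fail to cross at all sufficiently large $s$. For each such large $s$, the length of the equal-tailed $H^G$ interval for the mean, divided by that of the $H^A$ interval, tends to infinity as the level tends to 1.*

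## 5 Conclusions and final remarks

In the averaged sense of Section 2, the geometric mean has the smallest second-order risk compatible with its coverage. That coverage is below nominal. If nominal coverage is required, the optimum is reached by mixing in one third of the arithmetic mean. In both cases, conditioning on $T$ loses nothing at this order.

These conclusions are asymptotic, for fixed dimension and compact parameter sets. They do not cover parameters of interest that are not functions of a single natural parameter, or procedures constrained only in their two-sided coverage. We have not tried to optimize the remainder in (1), and we do not claim sharpness for $\kappa$ outside $[-1/6,1/12]$.

## Appendix

### A1: Local expansions

In this appendix $\omega=(\beta,t/n)$ ranges over an arbitrary fixed compact set, and
$$\sigma^2=nV(\omega),\qquad N=nJ(\omega)=\theta'\sigma^2,\qquad x=\{nm(\omega)-s\}/\sigma .$$
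A *polynomial* has coefficients that are smooth in $\omega$ and free of $n$. We write $D$ for the Kullback–Leibler divergence of one observation. On compact sets, $D(\omega_0,\omega)$ is at least a positive multiple of $|\omega-\omega_0|^2$.

We use the lattice local limit theorem at the mean (Bhattacharya & Ranga Rao, 1976, Sec. 22). If $\hat\omega$ has mean vector $(t,s)/n$, then
$$\Pr\nolimits_{\hat\omega}(T=t,S=s)=(2\pi n)^{-d/2}\{\det\Sigma(\hat\omega)\}^{-1/2}\{1+O(n^{-1})\}. \tag{4}$$
The analogous formula holds for $T$ alone. Both are uniform on compact sets, because there the moments are bounded and the characteristic functions are uniformly below 1 in modulus away from $2\pi\mathbb Z^d$.

**Lemma 1.** *Fix $A\ge1$. The following hold uniformly for $|x|\le(\log n)^A$ and $j\in\{s-1,s\}$.*

*a) $p_\beta(s|t)=\sigma^{-1}\varphi(x)\{1+n^{-1/2}P(x)+\tilde O(n^{-1})\}$, where $P$ is an odd polynomial.*

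*b) $h_j(\beta)=Np_\beta(s|t)\{1+\tilde O(n^{-1/2})\}$. Both $\partial_\beta\log p_\beta(s|t)$ and $\partial_\beta\log h_j(\beta)$ equal $-Nx/\sigma+\tilde O(1)$.*

*c) The two means satisfy*
$$h^A_s-h^G_s=h^A_s\Big\{\frac{x^2-1}{8\sigma^2}+\tilde O(n^{-3/2})\Big\},\qquad H^G_s-H^A_s=\varphi(x)\Big\{\frac{x}{8\sigma^2}+\tilde O(n^{-3/2})\Big\}.$$

*Proof.* a) Multiply (4) by the likelihood ratio $e^{-nD(\hat\omega,\omega)}$, divide by $\Pr_\omega(T=t)$, and expand in $s/n-m(\omega)$. The term of order $n^{-1/2}$ has a cubic part from $D$ and a linear part from the determinant.

By Chernoff's bound, the values of $S$ with $|x|>(\log n)^{A+1}$ have conditional probability at most $\exp\{-b_0(\log n)^{2A+2}\}$ for some $b_0>0$. The same holds with polynomial weights. These values can be ignored even relative to $\varphi((\log n)^A)$.

b) By (a), the conditional mean and standard deviation of $S$ are $M=nm+\tilde O(1)$ and $\sigma_*=\sigma+\tilde O(1)$. For $f(w)=1$, $w$ or $w^2-1$,
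$$\sum_{i>s}f\Big(\frac{M-i}{\sigma_*}\Big)p_\beta(i|t)=\int_{-\infty}^xf\varphi+\varphi(x)\,\tilde O(n^{-1/2}). \tag{5}$$
For $x\le0$ this is a Riemann sum estimate based on (a). For $x>0$, apply that estimate to $i\le s$, and note that the full sum equals $\int_{\mathbb R} f\varphi$ exactly. Now use (5) and the identities $\partial_\beta\log p_\beta(i|t)=\theta'(i-M)$ and
$$h_s=\theta'\sum_{i>s}(i-M)p_\beta(i|t),\qquad h_s'=\frac{\theta''}{\theta'}h_s+\theta'^2\sum_{i>s}\{(i-M)^2-\sigma_*^2\}p_\beta(i|t).$$
Replacing $s$ by $s-1$ changes $x$ by $1/\sigma$, which is within the stated errors.

c) Fix $(t,s)$ and let $\beta$ vary over the interval on which $|x|\le(\log n)^{A+1}$. There $h^A_s\,d\beta=\varphi(x)\,dx\,\{1+\tilde O(n^{-1/2})\}$, and $\sigma^{-2}$ is constant up to $\tilde O(n^{-3/2})$. Since $h_{s-1}-h_s=\partial_\beta p_\beta(s|t)$, part (b) gives
$$w:=\frac{h_{s-1}-h_s}{h_{s-1}+h_s}=-\frac{x}{2\sigma}+\tilde O(n^{-1}).$$
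Hence
$$\sqrt{h_{s-1}h_s}=h^A_s\sqrt{1-w^2}=h^A_s\Big\{1-\frac{x^2}{8\sigma^2}+\tilde O(n^{-3/2})\Big\}.$$
Outside the interval $\sqrt{h_{s-1}h_s}\le h^A_s$, whose mass there can be ignored by (5). So $c=1-1/(8\sigma^2)+\tilde O(n^{-3/2})$, which gives the first formula. Integrating it from the nearer tail gives the second. $\diamond$

Let $U$ be uniform on $(0,1)$ and independent of the sample, and put $Y=S-\frac12+U$. For $0\le v\le1$,
$$\Pr\nolimits_\beta(Y\ge s-\tfrac12+v\mid t)=(1-v)H_{s-1}(\beta)+vH_s(\beta). \tag{6}$$

**Lemma 2.** *For $|z|\le\log n$ and large $n$, the equation $\Pr_\beta(Y\ge y\mid t)=\alpha$ has a unique solution $y_t(\beta)$. It is continuous and piecewise smooth in $\beta$. For a polynomial $P_1$,*
$$\frac{nm(\omega)-y_t(\beta)}{\sigma}=z+n^{-1/2}P_1(z)+\tilde O(n^{-1}),\qquad y_t'(\beta)=N\{1+\tilde O(n^{-1/2})\}.$$

*Proof.* Put $x=(nm-y)/\sigma$. Lemma 1(a) and the midpoint rule, applied to the nearer tail, give
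$$\Pr\nolimits_\beta(Y\ge y\mid t)=\int_{-\infty}^x\varphi\,(1+n^{-1/2}P)+\varphi(x)\tilde O(n^{-1}).$$
The one incomplete unit interval contributes an error of the same order. As $P$ is odd, $\int_{-\infty}^x\varphi P=-\varphi(x)P_1(x)$ for a polynomial $P_1$. Inversion gives the first formula, and positivity of $p_\beta(s|t)$ in this range gives uniqueness.

Differentiating (6) gives $y_t'=\bar h/p_\beta(s|t)$, where $\bar h=(1-v)h_{s-1}+vh_s$. Lemma 1(b) completes the proof. $\diamond$

### A2: Proofs

Write $e_\alpha(\beta|t)=\Pr_\beta(\beta\le Q_\alpha\mid T=t)-\alpha$. By sufficiency this does not depend on $\eta$.

*Proof of Proposition 1.*
We treat each level separately and use a weight on the parameter space as a Lagrange multiplier. This is the device of least favorable distributions (Lehmann & Romano, 2005, Sec. 3.8), combined with the link between tests and size of confidence sets in Pratt (1961). The work lies in constructing a sufficiently accurate multiplier.

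The randomized procedure $(1-U)H_{S-1}+UH_S$ has the same risk as $H^A$, by linearity. Let $\mathcal G_\alpha$ be the difference between its value of $\int\psi\,E_\omega(\bar Q_\alpha-\beta)^2d\omega$ and the value for $C$. We must bound $\int\mathcal G_\alpha\,d\alpha$.

The loss is bounded. Hence the levels with $|z|>\log n$, and the data with $t/n\notin K_1$, contribute negligibly. Fix $0<|z|\le\log n$ and $t/n\in K_1$.

Let $\xi_t$ be the inverse of $y_t$ on $[a,b]$, extended by the constants $a$ and $b$. By (6), the truncated quantile of the randomized procedure is $\xi_t(Y)$, and its conditional coverage error is zero.

*Step 1: a conditional multiplier.* For $u\in[a,b]$ put $\omega_0=(u,t/n)$. For real $y$ define
$$\ell(\omega)=\{y-nm(\omega_0)\}\{\theta(\beta)-\theta(u)\}-nD(\omega_0,\omega),$$
$$\Lambda_t(u,y)=2\Pr\nolimits_{\omega_0}(T=t)\int\psi(\omega)(u-\beta)\,e^{\ell(\omega)}\,d\omega .$$
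For $y=s$, the function $\ell$ is the log-likelihood ratio of $\omega$ to $\omega_0$ at $(t,s)$. Therefore
$$\frac{\partial}{\partial u}\int\psi(\omega)(u-\beta)^2\Pr\nolimits_\omega(t,s)\,d\omega=p_u(s|t)\,\Lambda_t(u,s). \tag{7}$$
Since $(u-\beta)\{\theta(\beta)-\theta(u)\}\le0$, the function $\Lambda_t(u,y)$ is nonincreasing in $y$ on all of $\mathbb R$.

Evaluate $\sigma$, $N$, $m$ and $\Sigma_T$ at $\omega_0$. Suppose that $|y-y_t(u)|\le n^{1/4}$, so that $x=(nm-y)/\sigma=z+\tilde O(n^{-1/4})$. Substitute
$$\beta=u+r\sigma/N,\qquad \eta=t/n+n^{-1/2}\Sigma_T^{1/2}r' .$$
The region $|r|+|r'|>(\log n)^2$ is negligible, by the quadratic lower bound on $D$. On the remaining *window*, (4) and Taylor's formula give
$$\Pr\nolimits_{\omega_0}(T=t)\,e^{\ell}\,d\omega=\frac{n^{1-d}\sigma}{N\varphi(x)}\,\varphi(r+x)\,\varphi_{d-1}(r')\,\{1+n^{-1/2}P_2(r,r',x)+\tilde O(n^{-1})\}\,dr\,dr'. \tag{8}$$
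Here $P_2$ is a polynomial and $\varphi_{d-1}$ is the standard normal density on $\mathbb R^{d-1}$.

Call $\omega_0$ *good* if $g(\omega_0)\ge n^{-1/10}$, and *bad* otherwise. On the window of a good point, the derivatives of $\psi$ of order $i\le3$ are $\psi(\omega_0)\,O(n^{i/10})$. On the window of a bad point, $\psi=O(n^{-6/5})$ and $\nabla\psi=O(n^{-11/10})$.

At a good point, expand $\psi$ to first order, integrate against (8), and insert the value of $x$ from Lemma 2. Since $\int(-r)\varphi(r+x)\,dr=x$, this gives
$$\Lambda_t(u,y_t(u))=\frac{2n^{-d}}{\varphi(z)}\big\{\chi_0(\omega_0)+\psi(\omega_0)\,\tilde O(n^{-4/5})\big\}, \tag{9}$$
$$\chi_0=z\psi V/J^2+n^{-1/2}\{P_3(z)\psi+P_4(z)\cdot\nabla\psi\},$$
where $P_3$ and the components of $P_4$ are polynomials. In the same way, $\int r^2\varphi(r+x)\,dr=1+x^2$ gives
$$-\partial_y\Lambda_t(u,y)=\frac{2(1+z^2)\,n^{1-d}\sigma}{N^2\varphi(z)}\big\{\psi(\omega_0)+\psi(\omega_0)\,\tilde O(n^{-1/4})\big\}. \tag{10}$$
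At a bad point, (9) and (10) hold with the expressions in braces replaced by $\tilde O(n^{-6/5})$.

*Step 2: an unconditional multiplier.* Let $\chi=\chi_0$ where $\chi_0$ has the sign of $z$, and $\chi=0$ elsewhere. Then $|\chi|$ is $\tilde O(1)$ times a member of $\mathcal W$, and $\chi=z\psi V/J^2+\tilde O(n^{-1/2})$. Put $\lambda=2\chi/\{n\varphi(z)\}$. Definition 1 gives
$$-\int\lambda\,e_\alpha\,d\omega\le\frac{\kappa z^2}{n^2}\int\frac{\psi}{J^2}+\tilde O(n^{-5/2})+\frac{\tilde O(\delta_\kappa/n)}{\varphi(z)}. \tag{11}$$
Moreover,
$$\int\lambda\,e_\alpha\,d\omega=\sum_t\int_a^b\lambda_t(u)\,e_\alpha(u|t)\,du,\qquad \lambda_t(u)=\int\lambda(u,\eta)\Pr\nolimits_{u,\eta}(T=t)\,d\eta .$$

The expansion that led to (8), taken at $r=0$, gives
$$\Pr\nolimits_{u,\eta}(T=t)\,d\eta=n^{1-d}\varphi_{d-1}(r')\{1+n^{-1/2}P_5(r')+\tilde O(n^{-1})\}\,dr',$$
with $P_5$ a homogeneous cubic. Odd terms integrate to zero. At a good point, the integral of $\chi_0(u,\cdot)$ against this measure is therefore $n^{1-d}\{\chi_0(\omega_0)+\psi(\omega_0)\tilde O(n^{-4/5})\}$.

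On the window of a good point, the second term of $\chi_0$ is $\psi(\omega_0)\tilde O(n^{-2/5})$. Thus $\chi=\chi_0$ there if $|z|\ge n^{-1/3}$, and $\chi-\chi_0=\psi(\omega_0)\tilde O(n^{-2/5})$ in any case.

Compare this with (9), and use (10) and the intermediate value theorem. At each good point there is $\tilde y_t(u)$ with
$$\Lambda_t(u,\tilde y_t(u))=\lambda_t(u),\qquad |\tilde y_t(u)-y_t(u)|\le\varepsilon,\qquad 
\varepsilon=\begin{cases}\tilde O(n^{-3/10}),&|z|\ge n^{-1/3},\\ \tilde O(n^{1/10}),&|z|<n^{-1/3}.\end{cases}$$

At bad points set $\tilde y_t=y_t$. Define $\lambda_t^*(u)=\Lambda_t(u,\tilde y_t(u))$ everywhere. At bad points both $\lambda_t$ and $\lambda_t^*$ are $\tilde O(n^{-d-6/5})/\varphi(z)$. There are $O(n^{d-1})$ values of $t$, so
$$\sum_{t/n\in K_1}\int_a^b|\lambda_t^*-\lambda_t|\,du=\tilde O(n^{-11/5})/\varphi(z). \tag{12}$$
The contribution of the $\lambda_t$ with $t/n\notin K_1$ obeys the same bound, by Chernoff's inequality.

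*Step 3: the Lagrangian.* For $u\in[a,b]$ let
$$L_{t,s}(u)=\int\psi(\omega)(u-\beta)^2\Pr\nolimits_\omega(t,s)\,d\omega-\int_a^u\lambda^*_t(\beta)\,p_\beta(s|t)\,d\beta,$$
$$\Delta_{t,s}=\int_0^1L_{t,s}\big(\xi_t(s-\tfrac12+v)\big)\,dv-\min_uL_{t,s}(u).$$
Evaluate $L_{t,s}$ at the truncated quantile of a procedure, average given $(t,s)$, and sum over $s$ and over $t/n\in K_1$. Up to a negligible term, the result is its weighted loss at level $\alpha$ minus $\sum_t\int\lambda_t^*\{\alpha+e_\alpha(\cdot|t)\}$.

Apply this to the randomized procedure and to $C$, and bound $L_{t,s}$ below by its minimum in the case of $C$. With (12) we obtain
$$\mathcal G_\alpha\le\sum_{t,s}\Delta_{t,s}-\int\lambda\,e_\alpha\,d\omega+\frac{\tilde O(n^{-11/5})}{\varphi(z)}. \tag{13}$$

By (7), for almost every $u$,
$$L'_{t,s}(u)=p_u(s|t)\{\Lambda_t(u,s)-\Lambda_t(u,\tilde y_t(u))\}.$$
This is nonnegative when $\tilde y_t(u)\ge s$ and nonpositive when $\tilde y_t(u)\le s$. So the global minimum is attained at $\xi_t(s)$ or at a point where $|y_t(u)-s|\le\varepsilon$.

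Good points stay a fixed distance from $u=a$ and $u=b$. If $s\notin(y_t(a)-\frac12,\,y_t(b)+\frac12)$, then $L_{t,s}$ is therefore monotone and $\Delta_{t,s}=0$.

For the other $s$, and for $|y_t(u)-s|\le1+\varepsilon$, Lemma 1(a) and (10) give
$$L'_{t,s}(u)=\frac{2(1+z^2)n^{1-d}}{N^2}\{\psi+\tilde O(n^{-1/4})\}\{y_t(u)-s+O(\varepsilon)\}.$$
Here $\psi$ and $N$ may be evaluated at $(\xi_t(s),t/n)$. Integrate using $y_t'=N\{1+\tilde O(n^{-1/2})\}$ and $\int_0^1(v-\frac12)^2dv=\frac1{12}$. The result is
$$\Delta_{t,s}=\frac{(1+z^2)n^{1-d}}{N^3}\Big\{\frac{\psi}{12}+\tilde O(n^{-1/4}+\varepsilon+\varepsilon^2)\Big\}.$$
This also covers the values of $s$ affected by truncation, since $\psi=0$ there.

The points $(\xi_t(s),t/n)$ form a grid with cells of volume $n^{1-d}N^{-1}\{1+\tilde O(n^{-1/2})\}$. Summing over this grid and using (11) and (13),
$$\mathcal G_\alpha\le\frac1{n^2}\Big(\frac{1+z^2}{12}+\kappa z^2\Big)\int\frac{\psi}{J^2}+\frac{\tilde O(n^{-1/4}+\varepsilon+\varepsilon^2)}{n^2}+\frac{\tilde O(\delta_\kappa/n+n^{-11/5})}{\varphi(z)}.$$

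Finally, integrate with $d\alpha=\varphi(z)\,dz$ over $|z|\le\log n$. The first term gives $(1/6+\kappa)\,n^{-2}\int\psi J^{-2}$, up to a negligible error. Apart from $\tilde O(\delta_\kappa/n)$, the largest error comes from $|z|<n^{-1/3}$. It is $\tilde O(n^{-2+1/5-1/3})=O(n^{-2-1/8})$. $\diamond$

*Proof of Proposition 2.*
Let $|z|\le\log n$, and fix $t$ with $t/n$ in a compact neighborhood of $K_1$. Call the interval of $\beta$ on which $y_t(\beta)=s-\frac12+v$, with $0<v\le1$, the *cell* of $s$. Write $p=p_\beta(s|t)$. On this cell, (6) gives
$$\alpha=H_s+(1-v)p,\qquad H^A_s-\alpha=(v-\tfrac12)p .$$

By Lemma 1(a) and (c), $H_j(\beta)<H^\nu_j(\beta)<H_{j-1}(\beta)$ for all $j$ outside a set of negligible probability. So the quantile of $H^\nu_s$ lies in the cell of $s$, say at $v=v_0$. Up to a negligible term,
$$e_\alpha(\beta|t)=p\,\{v-\mathbf 1(v>v_0)\}=O(n^{-1/2}). \tag{14}$$
At $v_0$ we have $H_s^\nu=\alpha$, so Lemma 1(c) gives
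$$(v_0-\tfrac12)\,p=-\nu(H^G_s-H^A_s)=-\frac{\nu z\varphi(z)}{8\sigma^2}+\tilde O(n^{-3/2}). \tag{15}$$

Put $W(v)=p\,d\beta/dv=p^2/\bar h$, with $\bar h$ as in Lemma 2. Lemma 1(b) gives
$$\frac{d\log W}{dv}=\frac{d\beta}{dv}\Big\{2\,\partial_\beta\log p-\frac{(1-v)h_{s-1}'+vh_s'}{\bar h}\Big\}+\frac{h_{s-1}-h_s}{\bar h}=-\frac{2z}{\sigma}+\tilde O(n^{-1}).$$
Therefore
$$W(v)=W(\tfrac12)\Big\{1-\frac{2z}{\sigma}(v-\tfrac12)+\tilde O(n^{-1})\Big\},\qquad W(\tfrac12)=\frac{\varphi(z)}{N\sigma}\{1+\tilde O(n^{-1/2})\}.$$

The function $v-\mathbf 1(v>\frac12)$ has integral $0$ on $(0,1)$, and its product with $v-\frac12$ has integral $-\frac1{24}$. Moving its jump from $\frac12$ to $v_0$ adds $\int_{1/2}^{v_0}W$, which we evaluate by (15). Thus
$$\int_{\rm cell}e_\alpha(\beta|t)\,d\beta=\frac{z\varphi(z)}{N\sigma^2}\Big(\frac1{12}-\frac\nu8\Big)+\tilde O(n^{-5/2}).$$
Cells have length $N^{-1}\{1+\tilde O(n^{-1/2})\}$, and an incomplete cell contributes $O(n^{-3/2})$ by (14). Since $\frac1{12}-\frac\nu8=-\frac\kappa2$, we obtain, uniformly over intervals $I\subset[a,b]$,
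$$\int_I\Big\{e_\alpha(\beta|t)+\frac{\kappa z\varphi(z)}{2nV(\beta,t/n)}\Big\}d\beta=\tilde O(n^{-3/2}). \tag{16}$$

We now remove the conditioning. By (4), the weight $\int\chi(\beta,\eta)\Pr_{\beta,\eta}(T=t)\,d\eta$ equals $1+O(n^{-1})$ times
$$(2\pi n)^{(1-d)/2}\{\det\Sigma_T(\beta,t/n)\}^{-1/2}\int\chi(\beta,\eta)\,e^{-nD((\beta,t/n),(\beta,\eta))}\,d\eta .$$
This function of $\beta$ and its Lipschitz constant are both $O(n^{1-d})$, because the $\beta$-derivative of the divergence in the exponent is $O(|\eta-t/n|^2)$. Integrate it by parts against (16) and sum over $t$. The factor $1+O(n^{-1})$ costs $O(n^{-3/2})$, by (14). Replacing $V(\beta,t/n)$ by $V(\beta,\eta)$ costs $\tilde O(n^{-3/2})$. This proves (2) for $|z|\le\log n$.

For $|z|>\log n$, the left side and the main term of (2) are both negligible. This follows from (14) at $z=\pm\log n$ and the monotonicity of $Q_\alpha$ in $\alpha$.

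For (3), we may assume that $(t,s)$ is within $\sqrt n\log n$ of its mean under $\omega$. Let $\hat\beta$ solve $nm(\hat\beta,t/n)=s$, so that $\hat\beta-\beta=\tilde O(n^{-1/2})$. Outside a set of negligible fiducial probability, the fiducial variable equals $\hat\beta+x\sigma/N+\tilde O(n^{-1})$ and is not truncated. By Lemma 1(c), the loss of $H^A$ exceeds that of $H^G$ by
$$\int\Big(\hat\beta-\beta+\frac{x\sigma}{N}\Big)^2\,\frac{x^2-1}{8\sigma^2}\,\varphi(x)\,dx+\tilde O(n^{-5/2})=\frac1{4n^2J(\omega)^2}+\tilde O(n^{-5/2}).$$
Taking expectations and using linearity in $\nu$ gives (3). $\diamond$

*Proof of Proposition 3.*
i) As in V&M, write $h_{s-1}/h_s=1+\gamma$. With $\mu=E_q(S)$,
$$\frac1\gamma=\sum_{j>s}\frac{j-\mu}{s-\mu}\,\frac{a_j}{a_s}q^{j-s}\quad(\mu<s),\qquad -\frac1\gamma=\sum_{j\le s}\frac{\mu-j}{\mu-s}\,\frac{a_j}{a_s}q^{j-s}\quad(\mu>s).$$
The first sum increases with $q$, starting from 0. The second decreases to $A_s/a_s$, because $\mu\to\infty$ as $q\to1$. Hence $1+\gamma$ decreases strictly from $\infty$ to $\rho$.

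It follows that
$$\frac{h^G_s}{h^A_s}=\frac{2\sqrt{1+\gamma}}{c\,(2+\gamma)}$$
rises from 0 to $1/c>1$ and then falls to $c_0/c$. The signs of $h^G_s-h^A_s$ are therefore $(-,+,-)$ if $c>c_0$, and $(-,+)$ otherwise. Since $H^G_s-H^A_s$ vanishes at both ends of $(0,1)$, this proves (i).

ii) and iii) Define $\Gamma$ on $[0,1]$ by $H_{s-1}=\Gamma(H_s)$, and let $\Gamma_0(w)=w^\rho$. Both functions fix 0 and 1, and both have derivatives decreasing to $\rho$. Moreover
$$c=\int_0^1\sqrt{\Gamma'},\qquad c_0=\int_0^1\sqrt{\Gamma_0'}.$$

Let $\Gamma_1\le\Gamma_2$ be two such functions. Then $f=1/(2\sqrt{\Gamma_1'})$ is bounded and increasing. Concavity of the square root gives
$$\int\sqrt{\Gamma_2'}-\int\sqrt{\Gamma_1'}\le\int(\Gamma_2'-\Gamma_1')f=-\int(\Gamma_2-\Gamma_1)\,df\le0,$$
strictly unless $\Gamma_1=\Gamma_2$. This is a case of Blackwell's (1953) comparison of experiments. It remains to compare $H_{s-1}$ with $H_s^\rho$.

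Put
$$B_j=\sum_{i\ge0}a_{j+i}q^i,\qquad l_j=\log\frac{\Pr_q(S\ge j)}{\Pr_q(S>j)}=\log\frac{B_j}{qB_{j+1}}.$$
Then $-\log H_s=\sum_{j\le s}l_j$. Since $a_j=B_j-qB_{j+1}$,
$$\frac{a_j}{l_j}=\int_0^1B_j^{1-v}(qB_{j+1})^v\,dv .$$

If $(a_j)$ is nondecreasing and not constant, then $(B_j)$ is nondecreasing and $B_0<B_1$. So $l_j/a_j$ is nonincreasing and $l_0/a_0>l_s/a_s$. Hence
$$\frac{1}{A_{s-1}}\sum_{j<s}l_j>\frac1{A_s}\sum_{j\le s}l_j,$$
that is, $H_{s-1}<H_s^\rho$. This gives $c>c_0$.

If $(a_j)$ is nonincreasing, the reversed weak inequalities hold, and $c\le c_0$. $\diamond$

*Proof of Corollary 2.*
For $n=1$ the coefficients $1/j$ decrease, so Proposition 3(iii) applies.

For fixed $n$, the coefficient $a_s$ is $n!/s!$ times the unsigned Stirling number of the first kind with arguments $(s,n)$. The classical asymptotics of these numbers (see Wilf, 1993) give $a_s\sim n(\log s)^{n-1}/s$. Thus $A_s\sim(\log s)^n$ and
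$$1-c_0\sim\frac{(1-\rho)^2}{8}\sim\frac{n^2}{8s^2(\log s)^2}.$$

Take $q=1-1/s$ and $p=\Pr_q(S=s)$, so that $p\sim n/(e\,s\log s)$. For large $s$ we have $a_j\le2a_s$ for all $j\ge s$, whence $H_{s-1}(q)\le2sp$. The Cauchy–Schwarz inequality on $(0,q)$ gives
$$1-c=\frac12\int\big(\sqrt{h_{s-1}}-\sqrt{h_s}\big)^2\ge\frac12\Big(\sqrt{H_{s-1}(q)}-\sqrt{H_s(q)}\Big)^2\ge\frac{p^2}{8H_{s-1}(q)}\ge\frac{p}{16s}.$$
The last term has order $1/(s^2\log s)$. Hence $c<c_0$ for all large $s$, and the means do not cross.

Fix such an $s$ and let $q\to1$. Then $1-H^A_s$ is asymptotic to a constant times $\{-\log(1-q)\}^{-n}$, and $1-H^G_s\sim(c_0/c)(1-H^A_s)$. The logarithm of the mean is asymptotic to $-\log(1-q)$. As the level tends to 1, the logarithms of the two upper limits for the mean therefore have ratio tending to $(c_0/c)^{1/n}>1$. Both upper limits diverge while the lower limits stay bounded, so the ratio of the lengths tends to infinity. $\diamond$
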